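# Links and the Stability of Solutions for Symmetric Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric equilibrium problems with continuous quasiconvex costs, fixed compact convex constraint sets and unique best replies. We ask which solutions survive all small perturbations in the class of symmetric quasi-variational inclusion problems. When both sets are planar, the best-reply graphs cut a link out of a small 3-sphere around any tame isolated solution. We prove that the links so obtained are exactly the two-component links with unknotted components, and that all of them occur for polynomial costs strictly convex in the player's own variable. The solution is stable whenever its link is not smoothly slice. This gives stable isolated solutions of index zero, including one at which the graphs can be pulled apart by homeomorphisms of arbitrarily small support. For every other pair of dimensions, finite or infinite, an isolated component of solutions is stable if and only if its index is nonzero.

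*2020 Mathematics Subject Classification.* 49J40, 49K40, 55M20, 57K10, 91A10.

*Keywords.* Symmetric quasi-variational inclusion problems, Essential solutions, Fixed point index, Slice links.

## 1. Introduction

Let $X,Y$ be normed spaces, and let $A\subset X$, $B\subset Y$ be compact convex sets of dimensions $m,n\in\{1,2,\dots,\infty\}$. Given $f,g:A\times B\to\mathbb R$, the *symmetric equilibrium problem* asks for $(\bar x,\bar y)\in A\times B$ such that

$$f(x,\bar y)\ge f(\bar x,\bar y)\ \ \forall x\in A,\qquad g(\bar x,y)\ge g(\bar x,\bar y)\ \ \forall y\in B.$$

Noor and Oettli [20] allowed moving constraints, and Fu [10] allowed vector costs. Anh and Hung [2] placed these models in a class of symmetric quasi-variational inclusion problems, and studied existence and the upper semicontinuity of the solution map.

Upper semicontinuity does not prevent a given solution from disappearing under perturbation. Following Fort [8], solutions that persist are called *essential*. It is known in various settings that all solutions of a generic problem are essential, or that some essential component exists; see [6, 25]. Such results do not say which solutions of a given problem are essential.

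For fixed points of a map of a Euclidean domain, the answer is O'Neill's theorem [21]: an isolated component is essential exactly when its index is nonzero. For finite games this fails, by an example of Hauk and Hurkens [14], in which the component is not a point and only the payoff matrices are perturbed. Versions of the index criterion hold once strategies may be duplicated [11, 12, 24]. Pahl [23] proves it for isolated completely mixed equilibria of corank one.

Here we keep $A$ and $B$ fixed and allow uniform perturbations of all the data. For problems with unique best replies, we show that the index decides stability unless $m=n=2$ (Theorem 4.6). In the planar case stability involves smooth four-dimensional topology:

- Every two-component link with unknotted components is the link of an isolated solution of a convex polynomial problem (Theorem 3.1).
- A tame solution is essential if its link is not smoothly slice (Theorem 4.2).
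- A solution can be essential although the best-reply graphs have no topological obstruction to being separated near it (Theorem 5.1).

We do not prove the converse of the second statement. An earlier two-dimensional anomaly of a similar kind is Jiang's discovery [16] that braids obstruct the removal of fixed points on surfaces by homotopy.

We now fix the setting. Let $K:A\times B\to2^A$, $T:A\times B\to2^B$, $F,P:A\times B\times A\to2^{\mathbb R}$ and $G,Q:B\times A\times B\to2^{\mathbb R}$ have nonempty values. Write $R(x,y,x^*)$ for the statement that $F\cap P\neq\emptyset$ at $(x,y,x^*)$ (first type), or that $F\subseteq P$ there (second type). Define $\tilde R(y,x,y^*)$ in the same way from $G,Q$. The problem of [2] is the following.

**(SQIP):** Find $(\bar x,\bar y)$ with $\bar x\in K(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$ and

$$R(\bar x,\bar y,x^*)\ \ \forall x^*\in K(\bar x,\bar y),\qquad \tilde R(\bar y,\bar x,y^*)\ \ \forall y^*\in T(\bar x,\bar y).$$

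Let $\Omega$ be the set of problems of either type that satisfy the conditions below and their analogues for $\tilde R$. These are the existence hypotheses of [2], in the form used in its proofs.

- (H1) $K,T$ are continuous with compact convex values.
- (H2) $R(x,y,x)$ always holds.
- (H3) Each set $\{x^*:R(x,y,x^*)\text{ fails}\}$ is convex.
- (H4) Each set $\{x:R(x,y,x^*)\text{ holds}\}$ is convex.
- (H5) $R$ holds on a closed subset of $A\times B\times A$.

As in [2], the distance $\xi(u,u')\in[0,\infty]$ between two problems is the sum of the uniform Hausdorff distances between their six data.

Section 2 contains the definitions and two lemmas. Section 3 constructs solutions with a prescribed link. Section 4 treats stability, and Section 5 gives applications.

## 2. Preliminaries

**Definition 2.1.** A pair $u=(f,g)$ of continuous functions is a *strict problem* if all the functions $f(\cdot,y)$ and $g(x,\cdot)$ are quasiconvex and have unique minimizers $a(y)\in A$ and $b(x)\in B$.

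We regard $u$ as an element of $\Omega$ by putting $K\equiv A$, $T\equiv B$, $P=Q\equiv[0,\infty)$, $F=\{f(x^*,y)-f(x,y)\}$ and $G=\{g(x,y^*)-g(x,y)\}$. The *best replies* $a,b$ are continuous. The solution set is $\Gamma_a\cap\Gamma_b$, where

$$\Gamma_a=\{(a(y),y):y\in B\},\qquad\Gamma_b=\{(x,b(x)):x\in A\}.$$

An *isolated component* is a nonempty connected set $E$ that is open and closed in the solution set. Its *index* $\operatorname{ind}E$ is the fixed point index of $(x,y)\mapsto(a(y),b(x))$ at $E$. It equals the index of $b\circ a$ at the projection of $E$ to $B$. We use the standard properties of the index [13].

**Definition 2.2.** Let $E$ be an isolated component of a strict problem $u$.

(i) $E$ is *essential* if, for every neighborhood $V$ of $E$, all problems in $\Omega$ sufficiently close to $u$ have a solution in $V$.

(ii) $E$ is *removable* if, for some neighborhood $V$ of $E$, there are strict problems arbitrarily close to $u$ with no solution in $V$.

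Thus (i) allows all perturbations in $\Omega$, while (ii) uses only perturbations of the costs. Distances between maps are always uniform.

**Lemma 2.3.** *Let $u$ be strict, $V\subset A\times B$ compact and $\eta>0$. For small $\delta>0$ the following hold.*

*(i) Continuous maps $a':B\to A$, $b':A\to B$ within $\delta$ of $a,b$ are the best replies of a strict problem within $\eta$ of $u$.*

*(ii) If some $u'\in\Omega$ with $\xi(u,u')<\delta$ has no solution in $V$, then some continuous self-map of $A\times B$ within $\eta$ of $(a(y),b(x))$ has no fixed point in $V$.*

*(iii) If moreover $m,n<\infty$ and $V\subset\operatorname{int}A\times\operatorname{int}B$, that map can be taken of the form $(a'(y),b'(x))$ with $a',b'$ smooth.*

*Proof.* (i) Put

$$f'(x,y)=\max\{f(x,y),\ f(a'(y),y)+\delta\|x-a'(y)\|\}.\tag{2.1}$$

This function is quasiconvex in $x$, with unique minimizer $a'(y)$. Also
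$$0\le f'-f\le f(a'(y),y)-f(a(y),y)+\delta\operatorname{diam}A.$$
Treat $g$ in the same way.

(ii) Following [2], set

$$\Psi(x,y)=\{z\in K'(x,y):R'(z,y,x^*)\ \ \forall x^*\in K'(x,y)\},$$

and define $\tilde\Psi$ likewise. The values are nonempty by Fan's lemma [7] and convex by (H4). The graph is closed by (H1) and (H5).

If $z\in\Psi(x,y)$, then $f(z,y)\le f(x^*,y)+\delta$ for all $x^*\in K'(x,y)$, and some such $x^*$ lies within $\delta$ of $a(y)$. By compactness and uniqueness of minimizers, $\|z-a(y)\|\to0$ uniformly as $\delta\to0$.

The solutions of $u'$ are the fixed points of $\Psi\times\tilde\Psi$. By Cellina's theorem [4], every neighborhood of the graph of this map contains the graph of a continuous self-map of $A\times B$. A sufficiently close one has the required properties.

(iii) For small $\delta$, convexity gives $V\subset K'(x,y)\times T'(x,y)$ for all $(x,y)$. Hence there is still no solution in $V$ after $K',T'$ are replaced by $A,B$. Then $\Psi$ depends only on $y$, and $\tilde\Psi$ only on $x$. Approximate them separately and smooth the results. □

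In the planar case we take $X=Y=\mathbb C$ and write $x=x_1+ix_2$, $y=y_1+iy_2$. Let $D_r$ be the closed ball of radius $r$ in $\mathbb C^2$ about the solution under study, and let $S_r=\partial D_r$.

**Definition 2.4.** An isolated solution $p=(\bar x,\bar y)\in\operatorname{int}A\times\operatorname{int}B$ of a strict planar problem is *tame* if

(i) $a,b$ are smooth on punctured neighborhoods of $\bar y,\bar x$;

(ii) for all small $r$, each of $\Gamma_a,\Gamma_b$ meets $S_r$ transversally in one circle.

The *link* $L(p)$ is $(\Gamma_a\cup\Gamma_b)\cap S_r$. A two-component link is *smoothly slice* if it bounds two disjoint smoothly embedded discs in the 4-ball.

By transversality, the isotopy class of $L(p)$ does not depend on the small radius $r$, and $(D_r,\Gamma_a\cap D_r)$ and $(D_r,\Gamma_b\cap D_r)$ are homeomorphic to the cones over their boundaries. Up to sign, $\operatorname{ind}p$ is the intersection number of the graphs, hence the linking number of $L(p)$.

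We need one result on knots. In $\mathbb R\times\mathbb C$ consider the caps and cups

$$\tau_\pm=\{(\pm1+\cos k\varphi,\ e^{i\varphi}):\ \pm\cos k\varphi\ge0\}.$$

A braid $w$ in $[-1,1]\times\mathbb C$ on the $2k$ points $\{e^{i\varphi}:\cos k\varphi=0\}$ has the *plat closure* $\tau_-\cup w\cup\tau_+$. Let $H_\pm$ be the group of braids absorbed by $\tau_\pm$. This means that attaching the braid to $\tau_\pm$ does not change that tangle, up to a compactly supported isotopy of the half-space fixing its boundary.

**Lemma 2.5.** ([22]; see [3] for plats) *If the plat closure of $w$ is a trivial knot, then $h_-wh_+=1$ for some $h_\pm\in H_\pm$.*

This restates Otal's theorem that any two $k$-bridge decompositions of the trivial knot are related by an orientation-preserving homeomorphism. Indeed, compare $w$ with the trivial braid, using the plane at height $-1$. The standard decomposition has a symmetry exchanging its sides, so the homeomorphism may be taken to preserve the sides and to be the identity near infinity. Its restriction to the plane gives a braid $h_-\in H_-$ with $h_-w\in H_+$.

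## 3. Existence of Solutions with a Prescribed Link

**Theorem 3.1.** *Assume that $A,B\subset\mathbb C$ contain $0$ in their interiors. For a two-component link $L\subset S^3$, the following are equivalent:*

*(i) both components of $L$ are unknotted;*

*(ii) $L$ is the link of a tame solution of a strict problem on $A\times B$;*

*(iii) there are real polynomials $f,g$, strictly convex in $x$ and in $y$ respectively, for which the origin is a tame solution with link $L$.*

*Proof.* Clearly (iii) implies (ii). Assume (ii). The homeomorphism $(x,y)\mapsto(x-a(y),y)$ flattens $\Gamma_a$. For $r'\ll r$, the homomorphism $\pi_1(D_{r'}\setminus\Gamma_a)\to\pi_1(D_r\setminus\Gamma_a)$ therefore factors through $\mathbb Z$. It is an isomorphism by the cone structure. So the knot $\Gamma_a\cap S_r$ has cyclic group, and is trivial by Dehn's lemma. The same holds for $\Gamma_b$, which proves (i).

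Now assume (i), and identify $S^3$ with the set of rays in $\mathbb C^2$. Smooth maps $\alpha,\beta:\mathbb R/2\pi\mathbb Z\to\mathbb C$ define two embedded circles, formed by the rays through

$$(\alpha(\varphi),e^{i\varphi})\qquad\text{and}\qquad(e^{i\theta},\beta(\theta)).$$

Call $(\theta,\varphi)$ a *crossing* if $\arg\alpha(\varphi)=\theta$ and $\arg\beta(\theta)=\varphi$, and call $|\alpha(\varphi)||\beta(\theta)|$ its *weight*. The circles are disjoint exactly when no crossing has weight $1$. They then form a link $L(\alpha,\beta)$. A crossing is *expanding* if its weight exceeds $1$.

Linear interpolation of $\log|\alpha|$ and $\log|\beta|$ shows:

$(*)$ If $\alpha,\beta$ have no zeros, the isotopy class of $L(\alpha,\beta)$ depends only on $\arg\alpha$, $\arg\beta$ and the set of expanding crossings.

(1) *We show that $L=L(\alpha,\beta)$ for some $\alpha,\beta$.*

On the rays with $x\ne0$ use the coordinates $\theta=\arg x$ and $v=y/|x|$. The circle of $\beta$ is the graph $v=\beta(\theta)$. If $\alpha=e^{i\mu}$ with $\mu$ real, the circle of $\alpha$ is $\{(\mu(\varphi),e^{i\varphi})\}$.

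Write $L=L_1\cup L_2$. As $L_1$ is unknotted, we may take $L_1=\{v=0\}$. The complement of the region $|\theta|<1$ is a ball meeting $L_1$ in an unknotted arc, so we may push $L_2$ into that region. Put $L_2$ in general position. Pull its local maxima of $\theta$ up, and its local minima down, along segments $v=\text{const}\neq0$. These segments miss $L_1$.

After a further isotopy that keeps $L_1$ a graph over $\theta$, the knot $L_2$ is the plat closure of a braid $w$, and $L_1$ is given by $v=q$ for $|\theta|\ge1$. The constant $q$ may be taken as far from $0$ as we wish. Together $w$ and $L_1$ form a braid $w^+$ on $2k+1$ strands.

Take $h_\pm$ from Lemma 2.5, and add a straight strand at $q$ to each. For distant $q$ the absorbing isotopies miss this strand. So replacing $w^+$ by $h_-w^+h_+$ does not change $L$.

The $2k$ strands of $L_2$ now form a trivial braid. Straighten them by an ambient isotopy preserving $\theta$; then $L_1$ remains a graph over $\theta$. The knot $L_2$ now lies on the cylinder $|v|=1$ and consists of $\tau_\pm$ and vertical segments. Tilting the segments slightly and smoothing gives it the form $\{(\mu(\varphi),e^{i\varphi})\}$.

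(2) *We arrange that $\alpha/|\alpha|$ and $\beta/|\beta|$ change sign under the shift by $\pi$.*

Approximate $\alpha,\beta$ by real analytic maps without zeros. Crossings correspond to fixed points of the analytic circle map $\theta\mapsto\arg\alpha(\arg\beta(\theta))$. After a small rotation of $\alpha$, this map is not the identity. So there are finitely many crossings.

Choose closed arcs $I$ and $J$ containing no $\varphi$-coordinate and no $\theta$-coordinate of a crossing, respectively. Let $M\ge1$ bound $|\alpha|$ and $|\beta|$. By $(*)$ we may decrease the moduli until

$$|\alpha|<1/M\ \text{ on }I,\qquad|\beta|<1/M\ \text{ on }J.\tag{3.1}$$

Reparametrizing $\arg x$ and $\arg y$ by orientation-preserving diffeomorphisms moves the link by an isotopy and preserves its form. So we may assume $I=J=[\pi/3,5\pi/3]$.

Any change of $\alpha$ on $I$ and of $\beta$ on $J$ that respects (3.1) preserves the link type. Indeed, along the linear homotopy every crossing with $\varphi\in I$ or $\theta\in J$ has weight less than $1$. The arc $[-\pi/3,\pi/3]$ is disjoint from its antipode. We can therefore choose the new $\alpha,\beta$ without zeros and with the required symmetry.

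(3) *We construct the polynomials.*

Approximate $\alpha/|\alpha|$ and $\beta/|\beta|$ by trigonometric polynomials $\Phi,\Theta$ having only odd frequencies. Give $\alpha,\beta$ the arguments of $\Phi,\Theta$, keeping their moduli. The link is still $L$, and as before we may assume that there are finitely many crossings. Let $\mathcal E$ be the set of expanding ones. By (3.1), $\cos\theta>0$ on $\mathcal E$.

The map $\iota(\theta,\varphi)=(\theta+\pi,\varphi+\pi)$ permutes the crossings and preserves $|\Phi(\varphi)||\Theta(\theta)|$. Different $\iota$-orbits have different values of $\theta$ modulo $\pi$. A positive $\pi$-periodic trigonometric polynomial can take prescribed positive values at finitely many such points: use a small constant plus a square. Multiplying $\Theta$ by one, we obtain

$$|\Phi(\varphi)||\Theta(\theta)|=\begin{cases}1&\text{on }\mathcal E\cup\iota\mathcal E,\\ 1/2&\text{at all other crossings.}\end{cases}\tag{3.2}$$

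Let the odd number $d$ bound the absolute values of all frequencies. Since the frequencies are odd, $\Phi$ and $\Theta$ extend from the unit circle to homogeneous real polynomial maps $\mathbb C\to\mathbb C$ of degree $d$. Put

$$f(x,y)=\frac{|x|^{d+1}}{d+1}-\langle x,\Phi(y)\rangle,\qquad g(x,y)=\frac{|y|^{d+1}}{d+1}-(1+x_1)\langle y,\Theta(x)\rangle.$$

These polynomials are strictly convex in $x$ and in $y$, respectively.

(4) *We identify the link.*

Near the origin,

$$a(y)=|\Phi(y)|^{1/d-1}\Phi(y),\qquad b(x)=(1+x_1)^{1/d}\,|\Theta(x)|^{1/d-1}\Theta(x).$$

These maps are smooth off $0$. The functions $|y|^2+|a(y)|^2$ and $|x|^2+|b(x)|^2$ have positive radial derivatives near $0$. Hence each graph meets every small sphere $S_r$ transversally in a circle.

The two circles are defined by maps with the same arguments as $\Phi,\Theta$. The $d$-th power of the weight at a crossing is

$$(1+s\cos\theta)\,|\Phi(\varphi)||\Theta(\theta)|,$$

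where $s\in(0,r]$ is the value of $|x|$ at the corresponding point of $\Gamma_b\cap S_r$. By (3.2), for $r<1$ this exceeds $1$ on $\mathcal E$ and is less than $1$ at every other crossing. So the graphs are disjoint on every small sphere, and the origin is a tame solution. By $(*)$ its link is $L$. □

**Remark 3.2.** Akbulut and King [1] realize all knots as links of real algebraic singularities. Theorem 3.1 imposes a different constraint: the two surfaces must be graphs over complementary planes and must come from convex minimization. Step (1) is related to the theorem of Lee and Jin [18] that the diagrams of the components of a link can be prescribed separately.

## 4. Stability

### 4.1. The planar case

**Lemma 4.1.** *Let $p$ be tame and $r$ small. If smooth maps $a',b'$ are close enough to $a,b$, then $L(p)$ bounds two smoothly embedded discs in $D_r$ whose intersection is $\Gamma_{a'}\cap\Gamma_{b'}\cap D_r$. Near this set the discs coincide with $\Gamma_{a'}$ and $\Gamma_{b'}$.*

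*Proof.* Translate $p$ to $0$. Choose $\rho>0$ so that the parts of both graphs over the closed discs of radius $\rho$ lie in $\operatorname{int}D_r$. Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|z|\le\rho/2$ and to $0$ for $|z|\ge\rho$. Put

$$a''=a+\chi\cdot(a'-a),\qquad b''=b+\chi\cdot(b'-b).$$

These maps are smooth on a fixed neighborhood of $0$. If $a',b'$ are close enough to $a,b$, then $\Gamma_{a''}\cap D_r$ and $\Gamma_{b''}\cap D_r$ are graphs over the same discs as $\Gamma_a\cap D_r$ and $\Gamma_b\cap D_r$. They are thus smooth discs bounded by $L(p)$.

Since $\Gamma_a\cap\Gamma_b\cap D_r=\{0\}$, compactness shows that the graphs of any pair close enough to $(a,b)$ meet in $D_r$ only inside $D_{\rho/4}$. This applies to both $(a',b')$ and $(a'',b'')$, whose graphs agree on $D_{\rho/2}$. □

**Theorem 4.2.** *Assume that $p$ is a tame solution of a strict planar problem and that $L(p)$ is not smoothly slice. Then $p$ is essential.*

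*Proof.* Otherwise, for some small $r$, problems of $\Omega$ arbitrarily close to the given one have no solution in $D_r$. Lemma 2.3(iii) gives smooth $a',b'$, arbitrarily close to $a,b$, whose graphs do not meet in $D_r$. By Lemma 4.1, $L(p)$ is smoothly slice. □

Applied to the Whitehead link, Theorems 3.1 and 4.2 give an essential isolated solution of index zero. The next example is explicit, and its verification uses only the Brouwer degree.

**Example 4.3.** Let $A=B=[-1,1]^2$ and

$$f(x,y)=(x_1-y_1^2+y_2^2)^2+(x_2-2y_1y_2)^2,$$
$$g(x,y)=y_1^8+y_2^8-8x_1x_2y_1-8x_1^3y_2.$$

We show that the origin is an isolated essential solution of index $0$. Near $0$ we have $a(y)=y^2$ and $b(x)=(x_1x_2)^{1/7}+ix_1^{3/7}$, with real odd roots.

(1) *The index.* For $y=re^{i\theta}$ with $r$ small, put $w(\theta)=b(y^2)/y$. Then $w(\theta+\pi)=-w(\theta)$. Comparing seventh powers shows that $\operatorname{Im}w$ has the sign of

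$$\cos2\theta\,\cos\theta\,\big(r^2\cos^22\theta\cos^6\theta-2\sin^8\theta\big).$$

The last factor has exactly one zero $\theta_0$ in $[0,\pi/2]$, and $\theta_0\to0$ as $r\to0$. Where $w$ is real, $w^7=\cos^32\theta/(r\sin^7\theta)$. This gives the second and third rows of the following table.

| $\theta$ | $-\theta_0$ | $\theta_0$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ | $\pi-\theta_0$ |
|---|---|---|---|---|---|---|
| $w$ | $<-1$ | $>1$ | $0$ | $<-1$ | $0$ | $>1$ |
| sign of $\operatorname{Im}w$ just after $\theta$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ |
| $\operatorname{Im}\zeta$ (see step (2)) | $2\pi$ | $2\pi$ | $\pi$ | $0$ | $-\pi$ | $-2\pi$ |

Thus $w\neq\pm1$, so the origin is isolated. The curve $w$ crosses the ray $(1,\infty)$ downwards at $\theta_0$ and $\pi-\theta_0$, and upwards at $3\pi/2$. Hence $y-b(a(y))=y(1-w)$ has winding number $1-1=0$. The index is $0$, and $y-b(a(y))$ has a continuous logarithm $\lambda$ on a punctured disc.

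(2) *A second winding number.* On $|y|=r$ put $\zeta(y)=\lambda(y)-\lambda(-y)$, so that $e^\zeta=(w-1)/(w+1)$. Then $\sin\operatorname{Im}\zeta$ has the sign of $\operatorname{Im}w$, and $\operatorname{Im}\zeta$ is an odd multiple of $\pi$ exactly when $w=0$. These facts determine the last row of the table up to a constant, which is fixed by $\zeta(-y)=-\zeta(y)$.

So $\zeta$ meets the line $\operatorname{Im}\zeta=2\pi$ only twice: upwards at $-\theta_0$, where $\operatorname{Re}\zeta>0$, and downwards at $\theta_0$, where $\operatorname{Re}\zeta<0$. It therefore winds once around $2\pi i$.

(3) *Essentiality.* By Lemma 2.3(iii), it suffices to show that $b'\circ a'$ has a fixed point with $|y|\le2r$ whenever $a',b'$ are close enough to $a,b$. Suppose not. Then $y-b'(a'(y))$ has a logarithm $\lambda'$ on that disc, which we choose close to $\lambda$ near $|y|=r$. On $W=\{(s,t)\in\mathbb C^2:|s|,|t|\le r\}$ put

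$$N(s,t)=\big(a'(s+t)-a'(s-t),\ \lambda'(s+t)-\lambda'(s-t)-2\pi i\big).$$

At a zero of $N$, both $a'(y)$ and $y-b'(a'(y))$ would take equal values at $y=s\pm t$. This forces $t=0$, where the second component is $-2\pi i$. So $N$ has no zero.

Choose a continuous function $e$ on $|t|\le r$ with $e(0)=-2\pi i$ and $e=\zeta-2\pi i$ on the boundary, smooth and nondegenerate near its zeros. Put $N_0(s,t)=(4st,e(t))$.

On $\partial W$, the product $4st$ vanishes only on the circles $\{s=0,|t|=r\}$ and $\{t=0,|s|=r\}$. Near them, the second components of $N$ and $N_0$ are close to each other and bounded away from $0$. Elsewhere on $\partial W$ the same holds for the first components. Hence $\deg N=\deg N_0$.

The zeros of $N_0$ are given by $s=0$, $e(t)=0$, with Jacobian $16|t|^2\det De(t)$. So $\deg N_0=1$ by step (2), a contradiction.

**Remark 4.4.** The winding number in step (2) measures the linking of two lifts of one component to the infinite cyclic cover of the complement of the other. This idea is taken from the invariants of Kojima and Yamasaki [17].

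### 4.2. All other dimensions

The next lemma adapts the classical Hopf–Wecken method of moving degrees between simplices. The additional difficulty is that a change of $b$ at a point $x$ affects all points of $a^{-1}(x)$ at once.

**Lemma 4.5.** *Let $A,B$ be polytopes with $n\ge2$ and $m\ge\max\{3,n\}$. Let $a:B\to A$ and $b:A\to B$ be continuous, and let $W\subset B$ be relatively open. Assume that*

*(i) the fixed points of $h=b\circ a$ in $\overline W$ lie in a connected relatively open set $U\subset W$ on which $\|h(y)-y\|<\varepsilon$;*

*(ii) the index of $h$ on $W$ is $0$.*

*Then, for every compact $C\subset W$, there are continuous $a',b'$ within $6\varepsilon$ of $a,b$ such that $b'\circ a'$ has no fixed point in $C$.*

*Proof.* Interiors are taken in the affine hulls. After $U$ is shrunk, the assumptions persist under small changes of $a,b$.

(1) *General position.* We may assume that $b$ is Lipschitz with values in $\operatorname{int}B$. We may also assume that $a$ is affine on each simplex of a triangulation of $B$, with vertex images in general position. Let $k$ be the number of $n$-simplices. The map $a$ is injective on each of them. If $m>n$, the images of two of them meet in dimension less than $n$.

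Subdivide so that $a$ is simplicial onto a triangulation of $a(B)$. Let $\mathcal S$ be the set of $n$-simplices contained in $W$. Since $U\cap\operatorname{int}B$ is connected, a fine subdivision has the following properties:

- $\mathcal S$ covers $C$, and its members have diameter less than $\varepsilon/k$;
- $b$ oscillates by less than $\varepsilon$ on each simplex of $a(B)$;
- the members of $\mathcal S$ near the fixed points are joined by chains of $n$-simplices in $U$, consecutive ones sharing a facet.

Add a small generic constant to $b$, so that $h$ has no fixed point on the $(n-1)$-skeleton. This is possible because a Lipschitz image of the skeleton has measure zero.

Call a continuous map $\beta$ from the $(n-1)$-skeleton of $a(B)$ to $\operatorname{int}B$ *admissible* if $\|\beta-b\|<2\varepsilon$ and $\beta(a(y))\ne y$ on $\partial s$ for all $s\in\mathcal S$. Let $d_\beta(s)$ be the degree of $y-\beta(a(y))$ on $\partial s$. The restriction of $b$ is admissible, and its degrees sum to $0$ by (ii).

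(2) *We make all the degrees vanish.* Let $s,s'\subset U$ share a facet $\tau$. For $x$ in the relative interior of $a(\tau)$, let $y_1(x)\in\tau$ and $y_2(x),\dots,y_j(x)$ be its distinct preimages in $\bigcup\mathcal S$. Fix such a point $x_0$. The convex open set

$$O=\{z\in\operatorname{int}B:\|z-b(x_0)\|<2\varepsilon\}$$

contains $\beta(x_0)$ and $y_1(x_0)$. Since $n\ge2$, the set $O\setminus\{y_1(x_0),\dots,y_j(x_0)\}$ is connected. It therefore contains a singular $(n-1)$-sphere based at $\beta(x_0)$, of any prescribed degree $\nu$ about $y_1(x_0)$ and of degree $0$ about the other $y_i(x_0)$.

Make $\beta$ constant on a tiny ball about $x_0$ in $a(\tau)$, and insert this sphere there. The new map is admissible. The degrees of $s$ and $s'$ change by $\pm\nu$ with opposite signs, and no other degree changes. Repeating this along the chains gives $d_\beta\equiv0$.

(3) *Extension.* Let $\sigma$ be an $n$-simplex of $a(B)$, fix $x_\sigma\in\sigma$, and let $s_1,\dots,s_j\in\mathcal S$ be the simplices mapped onto $\sigma$. Then $j\le k$. Moreover $j\le1$ unless $m=n$, in which case $n\ge3$.

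The diameters of the $s_i$ sum to less than $\varepsilon$. So some sphere about $b(x_\sigma)$, of radius between $3\varepsilon$ and $4\varepsilon$, misses all of them. Let $O$ now be the part of $\operatorname{int}B$ inside that sphere. Then $\beta(\partial\sigma)\subset O$.

Write $y_i(x)\in s_i$ for the preimage of $x\in\sigma$. Extend $\beta$ over a thin collar of $\partial\sigma$, keeping $\beta(x)\in O$ and $\beta(x)\ne y_i(x)$. Over the remaining simplex $\sigma'$, the points $y_i(x)$ are distinct, and each lies in $O$ for all $x$ or for none. Hence

$$\{(x,z)\in\sigma'\times O:\ z\ne y_i(x)\ \forall i\}$$

is a trivial bundle over $\sigma'$. Its fiber is homotopy equivalent to a wedge of at most $j$ spheres $S^{n-1}$.

As $n\ge3$ or $j\le1$, the Hurewicz map $\pi_{n-1}\to H_{n-1}$ of the fiber is an isomorphism. The homology class of $\beta|_{\partial\sigma'}$ has coordinates $\pm d_\beta(s_i)=0$. So the section $\beta$ extends over $\sigma'$.

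We obtain $\beta:a(B)\to B$ within $5\varepsilon$ of $b$, with $\beta(a(y))\ne y$ on $C$. Extend it to $A$ by Tietze's theorem, and interpolate with $b$ outside a small neighborhood of $a(B)$ to keep the bound. □

**Theorem 4.6.** *Let $E$ be an isolated component of a strict problem.*

*(i) If $\operatorname{ind}E\ne0$, then $E$ is essential.*

*(ii) If $\operatorname{ind}E=0$ and $(m,n)\ne(2,2)$, then $E$ is removable.*

*Proof.* Part (i) is the classical direction. It follows from Lemma 2.3(ii) and the homotopy invariance of the index.

For (ii), assume by symmetry that $m\ge n$. Put $h=b\circ a$, and let $E_B$ be the projection of $E$ to $B$. By Lemma 2.3(i), it suffices to remove the fixed points of $h$ from a fixed neighborhood $V$ of $E_B$ by arbitrarily small changes of $a,b$.

(1) Let $n=1$, say $B=[0,1]$, and extend $h$ to $\mathbb R$ by constants. Then $E_B$ is a point or an interval. Index $0$ means that $h(y)-y$ has the same sign on both sides of it, say positive. Hence $1\notin E_B$, and $h(y)\ge y$ on a neighborhood $V\subset[0,1)$ of $E_B$. For $b'=(1-\varepsilon)b+\varepsilon$ we get $b'(a(y))>y$ on $V$.

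(2) Let $n\ge2$, so that $m\ge3$. Choose open sets $E_B\subset V\subset\overline V\subset W$ with no other fixed points in $\overline W$. Given $\varepsilon>0$, let $U$ be the component of $\{y\in W:\|h(y)-y\|<\varepsilon\}$ containing $E_B$.

Take Schauder approximations $a_1,b_1$ within $\varepsilon$ of $a,b$, with values in polytopes. Choose them so close that $h_1=b_1\circ a_1$ is within $\varepsilon$ of $h$, has index $0$ on $W$, and has no fixed point in $\overline W\setminus U$. Cover the fixed points of $h_1$ in $U$ by finitely many relative balls contained in $U$, and join their centers by polygonal paths in $U$.

Let $B_0\subset B$ be a polytope of dimension at least $2$ containing these paths and $b_1(A)$. The fixed points then lie in one component of $U\cap B_0$. Let $A_0\subset A$ be a polytope containing $a_1(B)$, of dimension at least $\max\{3,\dim B_0\}$. The index of $h_1|_{B_0}$ on $W\cap B_0$ is $0$, since $h_1(B)\subset B_0$.

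Apply Lemma 4.5 on $A_0,B_0$, with $2\varepsilon$ in place of $\varepsilon$ and $C=\overline V\cap B_0$. Extend the resulting maps to $B\to A_0$ and $A\to B_0$, staying within $13\varepsilon$ of $a_1,b_1$. All fixed points of their composition lie in $B_0$, so none lies in $V$. □

By Example 4.3, the exception in (ii) is necessary. Thus the index characterizes the essential isolated components of strict problems exactly when $(m,n)\neq(2,2)$.

## 5. Applications

### 5.1. Stability without a topological obstruction

**Theorem 5.1.** *There is a planar problem with polynomial costs, strictly convex in the player's own variable, and an isolated solution $p$ such that*

*(i) $p$ is essential;*

*(ii) for every small $r$ there is a homeomorphism $H$ of $\mathbb C^2$, equal to the identity outside $D_r$, with $H(\Gamma_a)\cap\Gamma_b\cap D_r=\emptyset$.*

*Proof.* Let $\kappa$ be the positive untwisted Whitehead double of the right-handed trefoil, and let $L$ be its Bing double. Both components of $L$ are unknotted, so Theorem 3.1 gives a solution $p$ with $L(p)=L$.

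(i) The Ozsváth–Szabó invariant satisfies $\tau(\kappa)=1$ [15]. By Cha, Livingston and Ruberman [5], a knot with smoothly slice Bing double has $\tau=0$. So Theorem 4.2 applies.

(ii) Call a disc in a 4-ball *unknotted* if the pair is homeomorphic to the standard one. The standard pair is a cone. Hence two unknotted discs with the same boundary are related by a homeomorphism fixing the boundary sphere.

The Alexander polynomial of $\kappa$ is $1$. By Freedman's theorem [9, 11.7B and 9.3], $\kappa$ bounds a topological disc in $D_r$ with a product neighborhood $N$. This is a 4-ball meeting $S_r$ in a solid torus that contains $L$. The product structure induces the zero framing of $\kappa$, so in $\partial N$ the link $L$ is the Bing double of the unknot, which is trivial. Pushing disjoint spanning discs into $N$ gives disjoint discs $\Delta_1,\Delta_2$, each unknotted in $N$.

Each component of $L$ also bounds a disc in the solid torus. Pushed inwards, that disc is unknotted both in $N$ and in $D_r$. It is related to $\Delta_i$ by a homeomorphism of $N$ fixing $\partial N$. So $\Delta_i$ is unknotted in $D_r$.

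The discs $\Gamma_a\cap D_r$ and $\Gamma_b\cap D_r$ are cones on unknots, hence unknotted too. Take homeomorphisms $H_1,H_2$ of $D_r$, fixing $S_r$, that carry them to $\Delta_1,\Delta_2$ respectively. Then $H=H_2^{-1}H_1$, extended by the identity, satisfies (ii). □

### 5.2. The number of perturbed solutions

Call a strict planar problem *regular near $p$* if its best replies are smooth there and their graphs meet transversally there.

**Theorem 5.2.** *For every $N\ge2$ there is a planar problem with polynomial costs, strictly convex in the player's own variable, and an isolated solution $p$ of index $0$ with the following property. For every small $r$, each sufficiently close strict problem that is regular on $D_r$ has at least $N$ solutions in $D_r$.*

*Proof.* Let $L$ bound the linear plumbing of $2N+1$ unknotted annuli with full twists $t_1=\dots=t_{2N}=1$ and $t_{2N+1}=-N$. This is a two-bridge link, so its two components are unknotted. Its linking number is $\pm(t_1+t_3+\dots+t_{2N+1})=0$.

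Up to sign, its symmetrized Seifert matrix is tridiagonal, with diagonal entries $2t_i$ and adjacent entries $1$. The leading block of size $2N$ is positive definite, and the last diagonal entry is negative. So the signature satisfies $|\sigma(L)|=2N-1$.

Realize $L$ by Theorem 3.1. Suppose a nearby regular problem has $c$ solutions in $D_r$. Its best replies are close to $a,b$, so by Lemma 4.1 the link $L$ bounds two smooth discs meeting transversally in $c$ points.

Resolve these points, or join the discs by a tube if $c=0$. This gives a connected oriented surface with first Betti number $\max\{2c-1,1\}$. By Murasugi's inequality [19], that number is at least $|\sigma(L)|$. Hence $c\ge N$. □

**Remark 5.3.** The planar phenomenon depends on (H4), the generalized quasiconvexity of [2]. Let $p$ be an interior isolated solution of index $0$. By [21], there are maps $(\alpha(x,y),\beta(x,y))$ arbitrarily close to $(a(y),b(x))$ with no fixed point near $p$. In analogy with (2.1), put

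$$f_{x,y}(z)=\max\{f(z,y),\ f(\alpha(x,y),y)+\delta|z-\alpha(x,y)|\}$$

and $F'(x,y,x^*)=\{f_{x,y}(x^*)-f_{x,y}(x)\}$. Define $G'$ likewise. This nearby problem satisfies (H1)–(H3) and (H5), and its solutions are the fixed points of $(\alpha,\beta)$. So $p$ can be destroyed once (H4) is dropped.

**Remark 5.4.** Theorem 4.2 gives a sufficient condition only. We do not know whether a tame solution is removable whenever its link bounds two disjoint smooth discs, each smoothly unknotted. We also do not know whether the link alone determines essentiality.
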